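# The Screening Threshold of Additive Gaussian Processes and the Limits of Factorized Preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factorized sparse preconditioners for Gaussian processes rest on the screening effect: a few observations predict the process almost as well as all of them. Wagner, Xu, Nestler, Xi and Stoll carried such a preconditioner over to additive kernels. This paper determines how many observations an additive kernel needs for screening. We consider a sum of $P\ge2$ Matérn kernels of order $\nu<1$ on disjoint $d$-dimensional feature windows, observed at $n$ random points. We find the error of the best predictor that uses $q$ observations, up to logarithmic factors, with or without noise. Without noise, screening sets in at $q\approx n^\theta$, where $\theta=2\nu(P-2)/(Pd+2\nu(P-2))$. Thus polylogarithmically many well-chosen observations suffice for two windows, whereas three windows need a power of $n$. We also bound from below the condition number left by every factorized sparse inverse preconditioner, and we determine the smallest log-determinant error of Vecchia approximations.

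**Key words.** Gaussian process, additive kernel, screening effect, preconditioning, random hypergraph

**MSC codes.** 60G25, 62M20, 65F08, 05C80

## 1. Introduction

A centered *Gaussian process* (GP) $\phi$, observed at $x_1,\dots,x_n$ with independent Gaussian noise of variance $\sigma^2$, produces data $y_1,\dots,y_n$ with covariance $\hat K=K+\sigma^2I$, where $K$ is the kernel matrix. Training requires linear solves with $\hat K$ and estimates of $\log\det\hat K$. A preconditioner $M\approx\hat K$ serves both purposes. It speeds up the conjugate gradient method, and it leaves only $\log\det M-\log\det\hat K$ to be estimated stochastically [20].

Wagner et al. [19] split the features into $P$ small windows, $x=(x^1,\dots,x^P)$, and use the additive model
$$\phi(x)=\phi_1(x^1)+\dots+\phi_P(x^P)\tag{1.1}$$
with independent components. Their preconditioner AAFN adapts the *adaptive factorized Nyström* (AFN) preconditioner [22], whose design is motivated by the *screening effect*. This raises the question of whether (1.1) has a screening effect at all.

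To make the question independent of any rule for choosing neighbors, take a new point $x_0$ and define
$$V(S)=\operatorname{Var}\big(\phi(x_0)\mid y_j,\ j\in S\big),\qquad V_q=\min_{|S|\le q}V(S).$$
Following Stein's ratio criterion [17], we say that $q=q(n)$ observations *screen* if $V_q/V_n\to1$ in probability. How large must $q$ be?

In this paper, we answer this question for random points and Matérn components of order $\nu<1$, which include the Matérn$(\frac12)$ kernel of [19]. For windows of dimension $d$, let $\alpha=2\nu/d$. We prove that, up to logarithmic factors,
$$V_q\ \approx\ n^{-\alpha}+\Big(\frac{\sigma^2}{n}\Big)^{\frac{\alpha}{1+\alpha}}+\frac{\sigma^2+N_q^{-\alpha}}{q},\qquad N_q:=q\Big(\frac nq\Big)^{2/P},\tag{1.2}$$
for all $q\ge\log^3n$ (Theorem 4.3). For $\sigma=0$, the limit of $V_q/V_n$ drops from $\infty$ to $1$ within a polylogarithmic factor of
$$q=n^{\theta},\qquad \theta=\frac{2\nu(P-2)}{Pd+2\nu(P-2)}\tag{1.3}$$
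(Theorem 4.5). The behavior therefore changes between two and three windows. The same mechanism limits preconditioning. For example, take six three-dimensional Matérn$(\frac12)$ windows and fixed noise. Then AAFN with polylogarithmic rank and fill leaves a condition number of at least $n^{5/9-o(1)}$, however its landmarks and pattern are chosen (Theorem 4.7).

Section 2 fixes the model and reviews earlier work. Section 3 constructs sparse predictors. Section 4 proves matching lower bounds and the main theorems, and Section 5 evaluates the exponents for typical windows. Section 6 concludes. Technical lemmas are proved in the appendices.

## 2. Screening and Additive Gaussian Processes

### 2.1. Additive Matérn Kernels

Each $\phi_s$ is a centered GP on $\mathbb R^d$ with the Matérn kernel
$$\kappa(r)=\frac1{\Gamma(\nu)}\int_0^\infty u^{\nu-1}\exp\Big(-u-\frac{\nu\|r\|_2^2}{2\ell^2u}\Big)\,du ,\tag{2.1}$$
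which equals $e^{-\|r\|_2/\ell}$ for $\nu=\frac12$.

**Assumption 2.1.** The parameters $P\ge2$, $d\ge1$, $0<\nu<1$ and $\ell>0$ are fixed. The noise level $\sigma\in[0,1]$ may depend on $n$. The points $x_0,\dots,x_n$ are independent, with a common density on $\Omega=[0,1)^{Pd}$ that is bounded above and away from zero.

The windows may thus be dependent. The symbols $\mathbb P$ and $\mathbb E$ refer to the points, while $\operatorname{Var}$ refers to the Gaussian variables with the points held fixed. Constants $c,C>0$ depend only on $P,d,\nu,\ell$ and the density bounds, and may change from line to line. We always take $n$ large in terms of these quantities. A vector is *$q$-sparse* if it has at most $q$ nonzero entries.

We use two standard properties of the kernel and its Fourier transform [14]:
$$\operatorname{Var}(\phi_s(a)-\phi_s(b))\le C\|a-b\|_2^{2\nu},\qquad \hat\kappa(\omega)\ge c(1+\|\omega\|_2^2)^{-\nu-d/2}.\tag{2.2}$$
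A *grid of $D$ cubes* is the partition of $[0,1)^d$ into $D$ congruent cubes, where $D$ is a $d$th power. Increments of $\phi_s$ within one cube have variance at most $CD^{-\alpha}$. Note that $0<\alpha<2$ and $q\le N_q\le n$. Finally,
$$V(S)=\min_{\operatorname{supp}w\subset S}\ \operatorname{Var}\Big(\phi(x_0)-\sum_jw_j\phi(x_j)\Big)+\sigma^2\|w\|_2^2 .\tag{2.3}$$

### 2.2. The Screening Effect

Stein [16, 17] proved screening for certain configurations when the spectral density is regular at high frequencies. He also showed that it can fail for the product kernel $e^{-|r_1|-|r_2|}$. For Green's functions of elliptic operators, Schäfer, Katzfuss and Owhadi [15] proved that polylogarithmically many neighbors give accurate inverse Cholesky factors. Neither theory covers (1.1), whose spectral measure is concentrated on $P$ coordinate subspaces. Huan et al. [10] minimize $V(S)$ greedily. The quantity $V_q$ is the best that any such selection can achieve.

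Distant points are known to matter for additive kernels. Durrande et al. [4] observe that, for two windows, three corners of a rectangle determine the fourth. Longer alternating paths go back to Diliberto and Straus [3]. Random designs almost surely contain no exact relations of this kind, so we have to measure how well approximate relations replace them. We know of no earlier determination of $V_q$, or of the threshold (1.3), for additive kernels.

### 2.3. Factorized Preconditioners

The Vecchia approximation [18] orders the data and conditions each $y_i$ only on a set $S_i$ of its predecessors. It coincides with the factorized sparse approximate inverse (FSAI) [13]. The resulting preconditioner has the form $M^{-1}=G^{\mathsf T}G$, where row $i$ of $G$ is supported on $S_i\cup\{i\}$, and
$$\log\det M=\sum_i\log\operatorname{Var}(y_i\mid y_j,\ j\in S_i).\tag{2.4}$$
The difference $\log\det M-\log\det\hat K\ge0$ is the logarithm of Kaporin's condition number [12]. It is also twice the Kullback–Leibler divergence of the approximation [10, 15].

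AFN and AAFN combine a Cholesky factor $L_{11}$ for $k$ landmarks with an FSAI factor $G_{22}$ of the Schur complement. If $G_{22}$ has $f$-sparse rows, then
$$M^{-1}=G^{\mathsf T}G,\qquad G=\begin{pmatrix}L_{11}^{-1}&0\\-G_{22}\hat K_{21}\hat K_{11}^{-1}&G_{22}\end{pmatrix},$$
and $G$ has $(k+f)$-sparse rows. Such a combination is again a Vecchia approximation [11].

Existing theory for additive kernels concerns other objects: Frobenius-norm bounds for sums of windowwise preconditioners [20, Lemma S5], and backfitting with one-dimensional windows [23, 24]. Our lower bounds do not apply to those methods.

## 3. Sparse Predictors for Additive Kernels

An observation close to $x_0$ in one window cancels one component of $\phi(x_0)$, but it introduces $P-1$ unwanted terms at unrelated locations. Our predictor first spreads these terms over many locations with small weights, and then cancels them in pairs.

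For a list $Z$ of points in $\Omega$, write
$$\Phi_s(Z)=\frac1{|Z|}\sum_{z\in Z}\phi_s(z^s),\qquad \Phi(Z)=\sum_{s=1}^P\Phi_s(Z).$$
A *uniform list* consists of independent uniform points of $\Omega$. A *batch* is a uniform list of data points that is independent of everything used before.

### 3.1. Spreading

The first step is an analogue of the tree vectors that Guruswami, Manohar and Mosheiff [9] use for sparse random matrices.

**Lemma 3.1.** *Let $Z$ be a uniform list of length $t$, or one fixed point ($t=1$). Take $P$ batches of size $m$, an integer $B\ge1$, a number $\lambda\ge1$, and a grid of $D$ cubes with $t\le D\le m/(\lambda B)$. There are lists $X_1,\dots,X_P$ of length $Bt$ and a uniform list $Z'$ of length $(P-1)Bt$ such that*
$$\Phi(Z)=\sum_s\Phi(X_s)-(P-1)\Phi(Z')+\xi,\qquad \xi=\sum_s\big(\Phi_s(Z)-\Phi_s(X_s)\big),\tag{3.1}$$
*and $\mathbb E\operatorname{Var}\xi\le CD^{-\alpha}/t$. In window $s$, each point of $X_s$ shares its cube with a point of $Z$. Except with probability $17Pte^{-\lambda/8}$, every $X_s$ consists of distinct points of batch $s$.*

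*Proof.* Extend each batch to an infinite uniform sequence. For each $z\in Z$ in turn, put into $X_s$ the first $B$ unused points of sequence $s$ whose window-$s$ coordinate lies in the cube of $z^s$. Given $Z$, the selected points are independent. They are uniform in that cube in window $s$, and uniform on $[0,1)^d$ in the other windows.

For each $s$, use the window-$s$ coordinates of the lists $X_r$, $r\ne s$, as the window-$s$ coordinates of $Z'$. Then $Z'$ is uniform and $\sum_{r\ne s}\Phi_s(X_r)=(P-1)\Phi_s(Z')$, which gives (3.1).

For a fixed realization of $\phi_s$, the difference $\Phi_s(Z)-\Phi_s(X_s)$ is a mean of $t$ independent terms, which are centered when $Z$ is uniform. Each term is an average of increments within one cube. Averaging over $\phi_s$ gives the variance bound.

Finally, let the cube of $z^s$ contain $a$ points of $Z$ and $b$ points of batch $s$. Since $t\le D$, we have $\mathbb Ee^a\le e^e<16$, so $\mathbb P(a>\lambda/2)\le16e^{-\lambda/2}$. Chernoff's bound gives $\mathbb P(b<\lambda B/2)\le e^{-\lambda/8}$. Outside these events $b\ge aB$, so the batch suffices for this cube. A union bound over $z$ and $s$ finishes the proof. ∎

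### 3.2. Cancellation

After rounding to a grid of $N$ cubes per window, the data become $n$ edges of a random $P$-uniform hypergraph. Sets of about $t$ edges that cover every vertex an even number of times appear when $n\approx t(N/t)^{P/2}$, that is, when $N\approx N_t$; see [5, 8]. We need a signed version with prescribed endpoints and small rounding error.

**Lemma 3.2.** *Let $1\le t\le n^{3/4}$ and $L=2\lceil\log n\rceil$, and fix a window $s$. Let $Z,Z'$ be independent uniform lists of length $t$. From a batch of at least $n/\log n$ points one can select disjoint lists $X_1,\dots,X_L$ of length $t$ such that*
$$\mathbb E\operatorname{Var}\Big(\Phi_s(Z)-\Phi_s(Z')+\sum_{u=1}^L(-1)^u\Phi(X_u)\Big)\le\frac{N_t^{-\alpha}}{t}\log^Cn .\tag{3.2}$$

*Proof.* See Appendix A. ∎

### 3.3. The Combined Predictor

**Proposition 3.3.** *Fix $x\in\Omega$, integers $q,B$ with $\log^3n\le q\le n^{2/3}$ and $2\le B\le q/\log^2n$, and $\eta\in[\frac1n,\frac12]$. With probability at least $1-\eta$ there is a $q$-sparse $w\in\mathbb R^n$ with*
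$$\phi(x)-\sum_jw_j\phi(x_j)=\sum_s\Big(\phi_s(x^s)-\int\phi_s\,d\mu_s\Big)+\zeta .\tag{3.3}$$
*Here $\mu_s$ is a probability measure supported within distance $C(B\log(1/\eta)/n)^{1/d}$ of $x^s$, and*
$$\operatorname{Var}\zeta\le \frac C{\eta^{2}}\Big(B^{-1/4}n^{-\alpha}+\frac{N_q^{-\alpha}}q\log^Cn\Big),\qquad \|w\|_2^2\le\frac CB+\frac{\log^Cn}q .$$

*Proof.* The design density is a mixture with a uniform component. Except with probability $e^{-cn}$, the data therefore contain a uniform list of length at least $cn$. We draw all batches from this list.

*Parameters.* Put $T=q/\log^2n$, $t_0=1$, $B_0=B$, and
$$t_{k+1}=(P-1)B_kt_k\quad(k\ge0),\qquad B_k=\min\{\lceil2t_k^{1/4}\rceil,\lceil T/t_k\rceil\}\quad(k\ge1).$$
Stop at the first $J$ with $t_J\ge T$. For $k<J$ we have $B_k\ge2$ and $B_kt_k\le2T$, so $t_k\ge2^k$ and $t_J\le2PT$. If the minimum equals its second entry, the recursion stops at the next index. Hence, for $1\le k<J$,
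$$t_k\ge t_1^{(5/4)^{k-1}}\ge B\,2^{(5/4)^{k-1}-1}.$$
It follows that $J\le C\log\log n$ and that, for fixed $a,b>0$,
$$\sum_{1\le k<J}a^kt_k^{-b}\le C_{a,b}B^{-b}.\tag{3.4}$$

*Spreading.* Starting from $Z_0=(x)$, apply Lemma 3.1 for $k=0,\dots,J-1$ with $B_k$ and
$$m_k=\lfloor c2^{-k}n\rfloor,\qquad \lambda_k=8\log(2^{k+3}\cdot17Pt_k/\eta)\le C\log(2t_k)\log(1/\eta).$$
Let $D_k$ be the largest $d$th power not exceeding $m_k/(\lambda_kB_k)$. Then $D_k\ge t_k$, because $B_kt_k\le2n^{2/3}$. The failure probabilities sum to at most $\eta/4$. Outside these failures,
$$\phi(x)=(\text{combination of data values})+\sum_{k<J}(1-P)^k\xi_k+(1-P)^J\Phi(Z_J).$$
The term $\xi_0$ is the first sum on the right of (3.3), and the support bound follows from the size of $D_0$. For $k\ge1$, since $\alpha<2$,
$$\mathbb E\operatorname{Var}\xi_k\le Cn^{-\alpha}(2^k\lambda_kB_k)^2/t_k\le C4^k\log^2(1/\eta)\,t_k^{-1/4}n^{-\alpha}.$$

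*Cancellation.* Take a batch $Z'$ of size $t_J$ and write
$$\Phi(Z_J)=\Phi(Z')+\sum_s\big(\Phi_s(Z_J)-\Phi_s(Z')\big).$$
Apply Lemma 3.2 to each of the $P$ differences, with a new batch each time. Let $\zeta$ collect all errors other than $\xi_0$. Minkowski's inequality, (3.4), and the bounds $P^J\le\log^Cn$ and $t_J\ge T$ give
$$\mathbb E\operatorname{Var}\zeta\le C\log^2(1/\eta)B^{-1/4}n^{-\alpha}+q^{-1}N_q^{-\alpha}\log^Cn .$$
Markov's inequality at level $\eta/2$ yields the stated bound.

*Weights.* We used at most $C(J+L)T\le q$ distinct data points. Spreading step $k$ contributes at most $P^{2k+2}/t_{k+1}$ to $\|w\|_2^2$, and the cancellation contributes at most $P^{2J}(1+PL)/t_J$. Now apply (3.4). ∎

## 4. Error Analysis

We first show that no choice of observations improves substantially on Proposition 3.3. We then derive the screening threshold and the consequences for preconditioners. Let $K_+$ denote the additive kernel matrix of $x_0,\dots,x_n$.

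### 4.1. Lower Bounds for Sparse Vectors

Fix a smooth $\psi\ge0$, supported in $(-1,1)^d$, whose integer translates sum to one. For $0<h\le1$ define
$$(A_s)_{z,i}=\psi(x_i^s/h-z),\qquad z\in\mathbb Z^d,\quad 0\le i\le n,$$
and let $A$ be obtained by stacking $A_1,\dots,A_P$. Each $A_s$ has at most $(3/h)^d$ nonzero rows. Its columns are $2^d$-sparse and sum to one.

Call $i\ne j$ *close in window $s$* if $\|x_i^s-x_j^s\|_\infty<2h$. If they are not close, columns $i$ and $j$ of $A_s$ have disjoint supports.

**Lemma 4.1.** *For every design and every $0<h\le1$, we have $K_+\succeq ch^{2\nu}A^{\mathsf T}A$. In particular,*
$$v^{\mathsf T}K_+v\ge ch^{2\nu}\sum_{i\in\mathcal I}v_i^2\tag{4.1}$$
*whenever no index in $\mathcal I$ is close to any other index in window 1.*

*Proof.* See Appendix B. ∎

The next lemma adapts the $\ell_1$ isometry of expanders due to Berinde et al. [1]. The expansion is taken just above one half, which produces the exponent $2/P$.

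**Lemma 4.2.** *Let $1\le q\le n$, $\frac1n\le\eta<1$ and $h^d=\eta/(C_1N_q)$, with a sufficiently large constant $C_1$. With probability at least $1-\eta$, every $(q+1)$-sparse $v$ satisfies*
$$\|Av\|_2^2\ge\frac{c\|v\|_1^2}{q\log^2n},\qquad\text{and hence}\qquad v^{\mathsf T}K_+v\ge c\eta^{\alpha}\frac{N_q^{-\alpha}}{q\log^2n}\|v\|_1^2 .$$

*Proof.* See Appendix C. ∎

### 4.2. Optimal Prediction Error

We abbreviate the two parts of (1.2) by
$$\Psi=n^{-\alpha}+(\sigma^2/n)^{\alpha/(1+\alpha)},\qquad \Gamma_q=(\sigma^2+N_q^{-\alpha})/q .$$

**Theorem 4.3 (Error of the Best $q$ Observations).** *Let $\log^3n\le q\le n$ and $0<\eta<1$. With probability at least $1-\eta$,*
$$c\eta^4\Big(\Psi+\frac{\Gamma_q}{\log^2n}\Big)\le V_q\le C\eta^{-2}\big(\Psi+\Gamma_q\log^Cn\big).$$
*The lower bound holds for all $1\le q\le n$. For $q\ge n^{2/3}$, the terms containing $\Gamma_q$ can be omitted.*

*Proof.* After rescaling $\eta$, it suffices to prove each bound for $\eta\le\frac12$ with failure probability $C\eta$.

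*Upper bound.* If $\eta<1/n$, the bound follows from $V_q\le P$. Otherwise, for $q\le n^{2/3}$, condition on $x_0$ and apply Proposition 3.3 with
$$B=\min\big\{2+\lfloor(\sigma^2n^\alpha)^{1/(1+\alpha)}\rfloor,\ \lfloor q/\log^2n\rfloor\big\}.$$
The first sum on the right of (3.3) has variance at most $C(B\log(1/\eta)/n)^\alpha\le C\eta^{-2}\Psi$. Also $\sigma^2/B\le\Psi+2\Gamma_q\log^2n$. Inserting $w$ into (2.3) gives the bound.

For $q_1=\lfloor n^{2/3}\rfloor$ we have $\Gamma_{q_1}\le\sigma^2/q_1+q_1^{-1-\alpha}\le n^{-c}\Psi$, because $\alpha/(1+\alpha)<\frac23$ and $\sigma\le1$. Monotonicity of $V_q$ covers all larger $q$.

*Lower bound.* Let $w$ be optimal and $v=(1,-w)$, so that $V_q=v^{\mathsf T}K_+v+\sigma^2\|w\|_2^2$. Given $h$, let $m$ count the indices close to $0$ in window 1. Then $\mathbb Em\le Cnh^d$. Choose $z$ with $(A_1)_{z,0}\ge2^{-d}$. We have
$$2^{-d}\le|(A_1v)_z|+\sqrt m\,\|w\|_2 .$$
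By Lemma 4.1, $V_q\ge c\min\{h^{2\nu},\sigma^2/m\}$, where the second entry is omitted if $m=0$. Use this with $h^d=\eta/n$ and, if $\sigma>0$, with $h^d=(\sigma^2/n)^{1/(1+\alpha)}$. Markov's inequality gives $V_q\ge c\eta^2\Psi$. If $\eta<1/n$, this completes the proof, since then $\Psi\ge\eta^2\Gamma_q/2$.

For $\eta\ge1/n$, Lemma 4.2 supplies the term $N_q^{-\alpha}/q$. Finally, Lemma 4.1 with $h=1$ gives $V_q\ge c(1-\sum_jw_j)^2$. Thus either $V_q\ge c$, or $\sum_jw_j\ge\frac12$ and $\|w\|_2^2\ge1/(4q)$. In both cases $V_q\ge c\sigma^2/q$. ∎

### 4.3. The Screening Threshold

In this subsection $\sigma=0$. Put $\beta=\alpha(1-2/P)$. Then $\theta=\beta/(1+\beta)<\frac23$, and
$$\Gamma_q=n^{-\alpha}(n^\theta/q)^{1+\beta}.\tag{4.2}$$
Theorem 4.3 already shows that $V_q/V_n$ is bounded in probability above the threshold. To obtain the limit one, we set aside a small fraction of the data and use it to predict each remaining value. The residuals have an almost local covariance, so they can be combined almost optimally with boundedly many terms.

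For $0<\rho<1$, let $\mathcal I_\rho\subset\{0,\dots,n\}$ contain the indices that are close to no other index in any window, at scale $h=\rho n^{-1/d}$. Write $H=n^\alpha K_+$, which is almost surely invertible. A union bound and (4.1) give
$$\mathbb P(i\notin\mathcal I_\rho)\le C\rho,\qquad v^{\mathsf T}Hv\ge b_\rho\sum_{i\in\mathcal I_\rho}v_i^2,\qquad b_\rho=c\rho^{2\nu}\le1 .\tag{4.3}$$

**Lemma 4.4.** *Let $q_0=\lceil n^\theta\log^{C_0}n\rceil$, with a sufficiently large constant $C_0$. Fix $\epsilon,\delta\in(0,\frac12)$. For $n$ large in terms of $\epsilon$ and $\delta$, there is a random set $\mathcal J\subset\mathcal I_\epsilon$ with $|\mathcal J|\le n$ and $\mathbb E|\mathcal J^c|\le C\epsilon n$ that has the following properties.*

1. *For each $i\in\mathcal J$ there is a $(q_0+1)$-sparse vector $v^{(i)}$, equal to the $i$th unit vector on $\mathcal J$, with $n^{\alpha/2}\sum_jv^{(i)}_j\phi(x_j)=\xi_i+\zeta_i$ and $\operatorname{Var}\zeta_i\le\delta$.*
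2. *The covariance matrix $\Xi$ of the $\xi_i$ has bounded norm. To any prescribed accuracy in operator norm, it can be approximated by a symmetric matrix with a bounded number of nonzeros per column. These bounds depend on $\epsilon$, $\delta$ and the accuracy, but not on $n$ or the design.*

*Proof.* See Appendix D. ∎

**Theorem 4.5 (Screening Threshold for Additive Matérn Kernels).** *Let $\sigma=0$. In probability, as $n\to\infty$,*
$$\frac{V_q}{V_n}\to\infty\quad\text{if }1\le q\le\frac{n^\theta}{\log^3n},\qquad\qquad \frac{V_q}{V_n}\to1\quad\text{if }q\ge n^\theta\log^{C_0+1}n .$$

*Proof.* By Theorem 4.3, $n^\alpha V_n$ is bounded in probability. In the first case, (4.2) gives $\Gamma_q/\log^2n\ge n^{-\alpha}\log n$, and the claim follows from the same theorem.

For the second case, let $Q=H^{-1}$ and
$$p_i=\max\{2v_i-v^{\mathsf T}Hv:\ v\text{ is }(q+1)\text{-sparse}\}.$$
Then $0\le p_i\le Q_{ii}$, $p_0=1/(n^\alpha V_q)$ and $Q_{00}=1/(n^\alpha V_n)$.

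Fix $\rho,\epsilon\in(0,\frac12)$, and put $\tau=\epsilon b_\epsilon$ and $\delta=\epsilon^2\tau^2$. Apply Lemma 4.4 and let $\Theta$ be the covariance matrix of the $\zeta_i$, so that $\operatorname{tr}\Theta\le\delta n$. For $a\in\mathbb R^{\mathcal J}$, write $v(a)=\sum_ia_iv^{(i)}$ and $\mathcal H(a)=v(a)^{\mathsf T}Hv(a)$. Since $v(a)$ equals $a$ on $\mathcal J$, (4.3) gives $\mathcal H(a)\ge b_\epsilon\|a\|_2^2$.

*Step 1: passing to a large subspace costs little.* For a subspace $U\subset\mathbb R^{n+1}$, let $\Pi$ be the orthogonal projector onto $H^{1/2}U$, and put $Q^U=H^{-1/2}\Pi H^{-1/2}$. Then
$$Q^U_{ii}=\max_{v\in U}(2v_i-v^{\mathsf T}Hv).$$
Moreover, $0\preceq Q-Q^U\preceq Q$, and $Q-Q^U$ has rank $\operatorname{codim}U$. By (4.3), the principal submatrix of $Q$ on $\mathcal I_\rho$ has norm at most $1/b_\rho$. Hence
$$\sum_{i\in\mathcal I_\rho}(Q_{ii}-Q^U_{ii})\le\operatorname{codim}U/b_\rho .\tag{4.4}$$
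Let $U_0$ be spanned by the eigenvectors of $\Theta$ with eigenvalue at most $\epsilon\tau$, and take $U=v(U_0)$. The trace bound on $\Theta$ gives $\operatorname{codim}U\le|\mathcal J^c|+\epsilon n$.

*Step 2: comparison with a local matrix.* Let $W=((1+\epsilon)\Xi+\tau I)^{-1}$. For $a\in U_0$, Young's inequality gives
$$a^{\mathsf T}W^{-1}a\le(1+\epsilon)^2\big(\mathcal H(a)+\epsilon^{-1}a^{\mathsf T}\Theta a\big)+\tau\|a\|_2^2\le(1+8\epsilon)\mathcal H(a).$$
Since $W_{ii}=\max_a(2a_i-a^{\mathsf T}W^{-1}a)$, we obtain
$$W_{ii}\ge\frac{Q^U_{ii}}{1+8\epsilon}\ge Q^U_{ii}-\frac{8\epsilon}{b_\rho},\qquad i\in\mathcal I_\rho\cap\mathcal J .\tag{4.5}$$

*Step 3: sparsification.* Following Demko, Moss and Smith [2], approximate $W$ by a polynomial in $\Xi$ of bounded degree. Then replace $\Xi$ by a sparse approximation from Lemma 4.4. With sufficient fixed accuracy, this gives a symmetric $\tilde W$ with boundedly many nonzeros per column such that
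$$\|\tilde W\|_2\le2/\tau,\qquad 2\tilde W_{ii}-(1+\epsilon)(\tilde W\Xi\tilde W)_{ii}\ge W_{ii}-\epsilon .$$
Here we used $2W-(1+\epsilon)W\Xi W=W+\tau W^2$.

For large $n$, the vector $v(\tilde We_i)$ is $(q+1)$-sparse. Inserting it into the definition of $p_i$ and using Young's inequality again gives
$$p_i\ge W_{ii}-\epsilon-\tfrac2\epsilon(\tilde W\Theta\tilde W)_{ii},\qquad \tfrac2\epsilon\operatorname{tr}(\tilde W\Theta\tilde W)\le8\epsilon n .\tag{4.6}$$

*Step 4: averaging.* Combine (4.4)–(4.6), and use $Q_{ii}\le1/b_\rho$ on $\mathcal I_\rho\setminus\mathcal J$. This yields
$$\sum_{i\in\mathcal I_\rho}(Q_{ii}-p_i)\le\frac{2|\mathcal J^c|+18\epsilon n}{b_\rho}.$$
The points are exchangeable, so
$$\mathbb E\big[\mathbf 1_{\{0\in\mathcal I_\rho\}}(Q_{00}-p_0)\big]\le C\epsilon/b_\rho .$$
Let $n\to\infty$, then $\epsilon\to0$, then $\rho\to0$. It follows that $Q_{00}-p_0\to0$ in probability. Since $1/Q_{00}$ is bounded in probability, $V_n/V_q=p_0/Q_{00}\to1$. ∎

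The pattern in [22] consists of landmarks and nearest neighbors. With distances measured in the full feature space, this choice is far from optimal even for two windows.

**Proposition 4.6.** *Let $\sigma=0$. Let $S$ consist of the $q$ Euclidean nearest neighbors of $x_0$ and at most $q$ landmarks chosen as a function of $x_1,\dots,x_n$. With probability at least $1-\eta$,*
$$V(S)/V_n\ge c\eta^6(n/q)^{\alpha(1-1/P)} .$$
*In particular, such sets do not screen for any $q=o(n)$.*

*Proof.* The ball around $x_0$ that reaches its $q$th neighbor has expected probability mass $q/(n+1)$. Except with probability $\eta$, its radius is therefore at most $r=C(q/(\eta n))^{1/(Pd)}$.

The expected number of data points within distance $r$ of $x_0$ that are close to $x_0$ in window 1 is at most
$$Cnh^dr^{(P-1)d}\le Ch^dq(n/q)^{1/P}/\eta .$$
Some landmark is close to $x_0$ in window 1 with probability at most $Cqh^d$. Take $h^d=\eta^2/(q(n/q)^{1/P})$. Except with probability $C\eta$, (4.1) applies to the points indexed by $S\cup\{0\}$ and gives $V(S)\ge ch^{2\nu}$. Combine this with $V_n\le C\eta^{-2}n^{-\alpha}$ and rescale $\eta$. ∎

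### 4.4. Limits of Factorized Preconditioning

We now allow any $\sigma\in[0,1]$. Lemma 4.2 holds for all sparse vectors at once, so it applies to the rows of every sparse factor, however that factor depends on the data.

We also need the eigenvalue bound
$$\lambda_j(\hat K)\le\sigma^2+Cnj^{-1-\alpha},\tag{4.7}$$
with the eigenvalues in decreasing order. To see it, project each $\phi(x_i)$ onto the span of the $PD$ values of the $\phi_s$ at the centers of a grid of $D$ cubes. This gives $\sum_{j>PD}\lambda_j(K)\le CnD^{-\alpha}$. For $j\ge2P$, take the largest $d$th power $D\le j/(2P)$. For smaller $j$, use $\operatorname{tr}K=Pn$.

**Theorem 4.7 (Condition Number for Arbitrary Sparse Factors).** *Let $\gamma=(1+\alpha)(1-2/P)$, $1\le q\le n$ and $\frac1n\le\eta<1$. With probability at least $1-\eta$, every positive definite $M^{-1}=G^{\mathsf T}G$ whose factor $G$ has $q$-sparse rows satisfies*
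$$\frac{\lambda_{\max}(M^{-1}\hat K)}{\lambda_{\min}(M^{-1}\hat K)}\ge\frac{c\eta^3}{\log^2n}\cdot\frac{(n/q)^{\gamma}}{q\,(1+\sigma^2n^\alpha)} .$$
*The factor need not be triangular or square. In particular, the bound holds for AAFN with $q=k+f$.*

*Proof.* Take $h$ as in Lemma 4.2 and remove column $0$ from $A$. Since $\operatorname{rank}A\le Ch^{-d}$, Lemmas 4.1 and 4.2 give
$$\lambda_{\max}=\|G\hat KG^{\mathsf T}\|_2\ge ch^{2\nu}\|AG^{\mathsf T}\|_2^2\ge ch^{2\nu+d}\|AG^{\mathsf T}\|_F^2\ge\frac{ch^{2\nu+d}}{q\log^2n}\|G\|_F^2 .$$
On the other hand, $G^{\mathsf T}G\succeq\lambda_{\min}\hat K^{-1}$. Taking traces and using (4.7) for $j\ge n/2$, we get
$$\|G\|_F^2\ge c\lambda_{\min}\,n/(\sigma^2+n^{-\alpha}).$$
It remains to insert $h^{2\nu+d}\ge c\eta^3N_q^{-1-\alpha}$ and $(n/N_q)^{1+\alpha}=(n/q)^\gamma$. ∎

*Remark 4.8.* Noise alone does not cause such an obstruction. For one Matérn$(\frac12)$ kernel on the line, $K^{-1}$ is tridiagonal and diagonally dominant. For $\sigma>0$, the joint precision matrix of the function values and the observations is then diagonally dominant, and so is its Schur complement $\hat K^{-1}$. Hence $\hat K^{-1}=G^{\mathsf T}G$ holds exactly for a rectangular $G$ with 2-sparse rows.

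For the log-determinant, which is the criterion that FSAI minimizes, we obtain matching bounds. Let $\Delta_q$ be the minimum of $\frac1n(\log\det M-\log\det\hat K)$ over all orderings and all Vecchia approximations with $|S_i|\le q$.

**Theorem 4.9 (Optimal Log-Determinant Error).** *Uniformly for $\log^3n\le q\le n$ and $\sigma\in[0,1]$,*
$$\mathbb E\Delta_q=\log(1+\chi_q)+O(\log\log n),\qquad \chi_q=\frac{N_q^{-\alpha}}{q(\sigma^2+n^{-\alpha})}=\frac{(n/q)^\beta}{q(1+\sigma^2n^\alpha)} .$$

*Proof.* Each conditional variance in (2.4) equals $v^{\mathsf T}\hat Kv$ for a $(q+1)$-sparse $v$ with one entry equal to one. Apply Lemma 4.2 with $\eta=1/\log n$. With probability at least $1-1/\log n$, all these variances are at least $N_q^{-\alpha}/(q\log^Cn)$.

By (4.7) and $n!\ge(n/e)^n$, we have $(\det\hat K)^{1/n}\le C(\sigma^2+n^{-\alpha})$. On the above event, therefore, $\Delta_q\ge\log\chi_q-C\log\log n$. Since $\Delta_q\ge0$ always and $\chi_q\le n^2$, the lower bound follows.

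For the upper bound, keep the given order and choose the best conditioning sets. Then $n\Delta_q$ is at most the sum of the logarithms of the ratios between restricted and full conditional variances. An observation with $j\le q$ predecessors has ratio one. For $j>q$, apply Theorem 4.3 with sample size $j$ to both numerator and denominator. For every $\eta\in(0,1)$, the ratio is at most
$$C\eta^{-6}(\log^Cn)\,(n/j)^\alpha(1+\chi_q)$$
except with probability $2\eta$. Its expected logarithm is thus at most $\log(1+\chi_q)+\alpha\log(n/j)+C\log\log n$. Sum over $j$ and use $\sum_{j\le n}\log(n/j)\le n$. ∎

## 5. Exponents for Matérn$(\frac12)$ Windows

For $\nu=\frac12$ we have $\alpha=1/d$. The table lists exponents $a$ such that $q\ge n^{a-o(1)}$ is necessary for each goal. The screening column is sharp by Theorem 4.5. The other two columns are $\gamma/(1+\gamma)$ and $\max\{\gamma-\alpha,0\}/(1+\gamma)$, from Theorem 4.7.

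| $d$ | $P$ | Screening, $\sigma=0$ | Condition number $n^{o(1)}$, $\sigma=0$ | Condition number $n^{o(1)}$, fixed $\sigma>0$ |
|---|---|---|---|---|
| any | 2 | 0 | 0 | 0 |
| 1 | 3 | 1/4 | 2/5 | 0 |
| 1 | 10 | 4/9 | 8/13 | 3/13 |
| 3 | 3 | 1/10 | 4/13 | 1/13 |
| 3 | 6 | 2/11 | 8/17 | 5/17 |

The dedicated preconditioner tests in [19, Section 5.1] use two windows, where these obstructions vanish. The last two rows are window structures that occur in the real-data experiments of [19]. Our results are asymptotic at fixed length scale, so they do not contradict good performance at those sample sizes.

At fixed noise, $\sigma^2/q$ dominates $N_q^{-\alpha}/q$ in (1.2). The number of windows then no longer affects the order of $V_q$, although it still affects the condition number bound.

## 6. Conclusion

Additive Matérn processes of order $\nu<1$ have a screening effect on random designs, provided that the observations are chosen nonlocally. Up to logarithmic factors, $n^\theta$ observations are necessary and sufficient, and $\theta>0$ exactly when there are at least three windows. The underlying bound for sparse vectors also limits every factorized sparse inverse preconditioner, including AAFN.

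Three questions remain open. We have not shown that the spectral bound of Theorem 4.7 is attained. Lemma 3.2 is an existence result, so we have no efficient algorithm that reaches the threshold. Finally, Lemmas 4.1 and 4.2 hold for all $\nu>0$, but our construction cancels only constants within each cube, and the threshold for $\nu\ge1$ may be different.

## Appendix A. Proof of Lemma 3.2

We use the theorem of Frankston, Kahn, Narayanan and Park [6, Theorem 1.1] in the following form, based on Talagrand's notion of a spread measure [7].

> There is an absolute constant $K_0$ with the following property. Let $\mathcal S$ be a random $k$-element subset of a finite set, $k\ge2$, with $\mathbb P(\mathcal T\subset\mathcal S)\le\pi^{|\mathcal T|}$ for all $\mathcal T$. Retain each element of the finite set independently with probability at least $K_0\pi\log k$. Then, with probability at least $\frac12$, the retained set contains a member of the support of $\mathcal S$.

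Indeed, the hypothesis bounds the fractional expectation threshold of the generated increasing family by $\pi$.

*Step 1: a model configuration.* Put $X_0=Z$ and $X_{L+1}=Z'$, and call $X_u$ layer $u$. Join layers $u$ and $u+1$ by *links* as follows:

- if $u$ is even, by one link in window $s$;
- if $u$ is odd, by one link in each window $r\ne s$.

Each window of each layer $1,\dots,L$ belongs to exactly one link. The variable $\zeta$ inside the variance in (3.2) is the sum, over all links, of $\pm(\Phi_r(X_u)-\Phi_r(X_{u+1}))$, where $r$ is the window of the link.

Let $D$ be the largest $d$th power not exceeding $N_t/\log^6n$. Since $t\le n^{3/4}$, we have $D\ge t$. We generate artificial layers $X_1,\dots,X_L$, independently for each link:

1. Give one layer of the link $t$ independent uniform coordinates.
2. Permute their cubes in the grid of $D$ cubes uniformly at random.
3. Give the other layer independent uniform coordinates in the permuted cubes.

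This law is symmetric in the two layers. For the two end links, the initial coordinates are those of $Z$ and $Z'$.

Given $\phi$ and the permutations, $t\zeta$ is a sum of at most $PLt$ independent centered increments within cubes. Hence $\mathcal E:=\mathbb E[\operatorname{Var}\zeta\mid Z,Z']$ satisfies
$$\mathbb E\,\mathcal E\le CLD^{-\alpha}/t .\tag{A.1}$$

Refine the grid to one of $F$ *fine cubes*, where $F$ may be as large as we wish. A *box* is a product of $P$ fine cubes. Call the configuration *good* if

- (i) in each link, no cube of the coarse grid contains more than $L$ points of one layer;
- (ii) $\operatorname{Var}\zeta\le4\mathcal E$;
- (iii) within each layer $1,\dots,L$, the points lie in distinct boxes.

A given link violates (i) with probability at most $D\binom t{L+1}D^{-L-1}\le t/(L+1)!\le n^{-4}$. Fix $Z,Z'$ for which the end links satisfy (i). Condition (ii) fails with probability at most $\frac14$, and (iii) with probability at most $Lt^2/F$. The configuration is therefore good with probability at least $\frac12$.

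*Step 2: the spread estimate.* Let $\mathcal S$ be the set of pairs $(u,\text{box of }x)$ with $x\in X_u$ and $1\le u\le L$. Let $\mathcal T$ be a set of $j\ge1$ such pairs, of which $j_u\le t$ belong to layer $u$.

There are at most $t^j$ ways of assigning the elements of $\mathcal T$ to distinct positions in their layers. Fix one. The event that the assigned points lie in their boxes and that (i) holds is an intersection of independent events, one for each link.

Consider an inner link whose layers have $a\ge b$ assigned points. By symmetry, generate the layer with $a$ assigned points first. These lie in their fine cubes with probability $F^{-a}$. Given this layer, and assuming (i), the other $b$ points receive the correct coarse cubes with probability at most
$$\frac{L^b}{t(t-1)\cdots(t-b+1)}\le\Big(\frac{eL}t\Big)^b .$$
They then lie in the correct fine cubes with probability $(D/F)^b$. The link thus contributes at most $F^{-a-b}\Lambda^b$, where $\Lambda=eLD/t\in[1,n^2]$. Likewise, the end links contribute at most $(\Lambda/F)^{j_1}$ and $(\Lambda/F)^{j_L}$.

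The total exponent of $F$ is $-Pj$. The total exponent of $\Lambda$ is
$$j_1+j_L+\sum_{\text{inner links}}\min\{j_u,j_{u+1}\}=\frac{Pj}2+\frac12\Big(j_1+j_L-\sum_{\text{inner links}}|j_u-j_{u+1}|\Big).$$
Any two consecutive layers are linked, so the last sum is at least $j_1+j_L-2\min_uj_u$. The exponent is therefore at most $Pj/2+j/L$. Since $\Lambda^{1/L}\le e$,
$$\mathbb P(\mathcal T\subset\mathcal S\mid\text{good})\le\pi^{j},\qquad \pi=2e\,t\Lambda^{P/2}F^{-P}\le\frac{Cn}{F^P\log^5n}.$$

*Step 3: finding the configuration in the data.* Divide the batch into $10L$ trials. Each trial has one group of $m\ge cn/\log^3n$ points for each layer.

Replace each group size by an independent Poisson variable of mean $m/2$. It exceeds $m$ with exponentially small probability. Each pair $(u,\text{box})$ is then hit by group $u$ independently, with probability at least $m/(4F^P)$ when $F$ is large. This exceeds $K_0\pi\log(Lt)$.

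By the cited theorem, each trial hits all boxes of some good configuration with probability at least $\frac13$. All trials fail with probability at most $(2/3)^{10L}\le n^{-4}$.

On success, replace the artificial points by data points in the same boxes. By (iii) and the disjointness of the groups, these data points are distinct. By (2.2), the standard deviation of $\zeta$ changes by at most $CLF^{-\alpha/2}$, which is below $n^{-2}$ for large $F$. Thus $\operatorname{Var}\zeta\le8\mathcal E+2n^{-4}$.

The excluded events have total probability at most $3n^{-4}$. On them, choose any disjoint lists; then $\operatorname{Var}\zeta\le CL^2$. Since $N_t^{-\alpha}/t\ge n^{-3}$, the lemma follows from (A.1). ∎

## Appendix B. Proof of Lemma 4.1

The argument is a variant of the Fourier stability estimates in [21, Chapter 12]. For a finitely supported sequence $a$, let $g=\sum_za_z\psi(\cdot/h-z)$. Then $\hat g(\omega)=h^d\hat\psi(h\omega)\hat a(h\omega)$, where $\hat a$ is the 1-periodic Fourier series with coefficients $a_z$. By (2.2) and $h\le1$,
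$$\int\frac{|\hat g|^2}{\hat\kappa}\,d\omega\le Ch^{-2\nu}\int|\hat a(\omega)|^2|\hat\psi(\omega)|^2(1+\|\omega\|_2^2)^{\nu+d/2}\,d\omega\le Ch^{-2\nu}\|a\|_2^2 .$$
The last step uses Parseval's identity on each unit cube and the rapid decay of $\hat\psi$.

Let $K_s$ be the kernel matrix of window $s$. The Cauchy–Schwarz inequality in frequency space gives
$$|a^{\mathsf T}A_sv|^2=\Big|\sum_iv_ig(x_i^s)\Big|^2\le Ch^{-2\nu}\|a\|_2^2\ v^{\mathsf T}K_sv .$$
Take $a=A_sv$ and sum over $s$ to obtain the first claim.

For $i\in\mathcal I$, column $i$ of $A_1$ has squared norm at least $2^{-d}$, and its support meets that of no other column. This gives (4.1). ∎

## Appendix C. Proof of Lemma 4.2

Put $\delta=1/\log n$. Call a set of $t$ indices *dense* if it carries $P$ forests, one for each window, with $m=\lceil(P/2-\delta)t\rceil$ edges in total, such that every edge joins indices that are close in its window.

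Given forests have this property with probability at most $C^t(4h)^{dm}$. To see this, bound the density by a constant and integrate out the leaves one at a time. Since $m\ge t/2$, there are at most $\binom{P\binom t2}{m}\le(ePt)^m$ choices of forests. With $C_2=4^deP$, a dense set of size $t$ therefore exists with probability at most
$$(Cn/t)^t(C_2th^d)^m .$$

Let $2\le t\le q+1$. For large $C_1$ we have $C_2th^d\le1$, and for large $n$ we have $(C_2th^d)^{-\delta}\le(C_1n^2)^\delta\le e^3$. The probability is thus at most
$$\big(Cn\,t^{P/2-1}h^{dP/2}\big)^t\le\big(C(\eta/C_1)^{P/2}\big)^t\le(\eta/2)^t .$$
Here we used $N_q^{P/2}=nq^{P/2-1}$ and $P\ge2$, and $C$ does not depend on $C_1$. Summing over $t$ shows that, with probability at least $1-\eta$, there is no dense set of size at most $q+1$.

On this event, let $v$ be $(q+1)$-sparse. Relabel its support so that $|v_1|\ge|v_2|\ge\cdots$. Let $m_i$ count the windows in which $i$ is close to an earlier index. Choosing one such earlier index each time produces a forest in every window. Hence
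$$\sum_{i\le t}(P-2m_i)\ge2\delta t\qquad\text{for all }t\le|\operatorname{supp}v| .$$

In each window, the columns with no close predecessor have disjoint supports, and all columns have $\ell_1$ norm one. The triangle inequality and summation by parts give
$$\|Av\|_1\ge\sum_i(P-2m_i)|v_i|\ge2\delta\|v\|_1 .$$
Since $Av$ has at most $2^dP(q+1)$ nonzero entries, the first claim follows from the Cauchy–Schwarz inequality. The second follows from Lemma 4.1. ∎

## Appendix D. Proof of Lemma 4.4

Reserve the points $x_1,\dots,x_{n'}$, where $n'=\lceil\epsilon n\rceil$. For every other index $i$, including $0$, apply Proposition 3.3 to $x_i$ and the reserved sample, with sparsity $q_0$ and $\eta=\epsilon$. This is permitted because $\theta<\frac23$ and we may take $C_0\ge3$.

By (4.2), the remainder in (3.3) satisfies
$$n^\alpha\operatorname{Var}\zeta\le C\epsilon^{-2-\alpha}\big(B^{-1/4}+\log^{C-C_0}n\big).$$
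Take $C_0>C$ and a large constant $B=B(\epsilon,\delta)$. The right side is then at most $\delta/4$ for large $n$.

Let $\mathcal J$ contain the unreserved indices in $\mathcal I_\epsilon$ for which the construction succeeds. Then $\mathbb E|\mathcal J^c|\le C\epsilon n$. Let $v^{(i)}$ be the $i$th unit vector minus the constructed weights. The corresponding measures $\mu_{i,s}$ are supported within distance $r_0n^{-1/d}$ of $x_i^s$, where $r_0=r_0(\epsilon,\delta)$.

Split the integral (2.1) at $u=R^2n^{-2/d}$. On an enlarged probability space, this writes $\phi_s=\phi_s^{\rm hi}+\phi_s^{\rm lo}$ with independent parts whose kernels satisfy
$$0\le\kappa^{\rm hi}(r)\le CR^{2\nu}n^{-\alpha}e^{-cn^{2/d}\|r\|_2^2/R^2},\qquad \kappa^{\rm lo}(0)-\kappa^{\rm lo}(r)\le C\|r\|_2^2\,(R^2n^{-2/d})^{\nu-1}.$$
Define
$$\xi_i=n^{\alpha/2}\sum_s\Big(\phi_s^{\rm hi}(x_i^s)-\int\phi_s^{\rm hi}\,d\mu_{i,s}\Big).$$
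The same expression with $\phi^{\rm lo}_s$ has variance at most $Cr_0^2R^{2\nu-2}$. Since $\nu<1$, this is at most $\delta/4$ for a large constant $R$. Let $\zeta_i$ be the sum of this expression and the rescaled remainder from (3.3). This proves property 1.

Finally,
$$|\Xi_{ij}|\le CR^{2\nu}\sum_s\exp\Big(-c\big(n^{1/d}\|x_i^s-x_j^s\|_2-2r_0\big)_+^2/R^2\Big).$$
In every window, the points $n^{1/d}x_i^s$ with $i\in\mathcal J$ are $2\epsilon$-separated. The absolute row sums of $\Xi$ are therefore bounded, and so is its norm.

Delete the entries for which $n^{1/d}\|x_i^s-x_j^s\|_2>R'$ in all windows. The remaining matrix is symmetric and has boundedly many nonzeros per column. The absolute row sums of the deleted part tend to zero as $R'\to\infty$, uniformly in $n$ and the design. This proves property 2. ∎
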